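# Hiding in Realisable Timed Specification Theory: Mirror Depth and the Arithmetical Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chilton, Kwiatkowska and Wang state that their theory of realisable timed specifications is fully automatable for strongly non-zeno timed I/O automata. We determine what happens when hiding of outputs is added to their operators. Consider finite terms over strongly non-zeno automata in which mirrors are nested at most $d$ deep, with quotient and conjunction expressed through mirror. We prove that consistency of such terms is $\Pi^0_{d+1}$-complete and that realisable refinement is $\Pi^0_{d+2}$-complete. The lower bounds need only one hiding and deterministic one-clock automata. Each further mirror adds expressive power, and refinement at unbounded depth is many-one equivalent to true arithmetic.

The hierarchy is caused by realisability. If components may stop time, refinement of the same terms is $\Pi^0_1$-complete at every depth. We also identify a class of one-clock terms, in which only exact clock ticks of individual automata are hidden, where refinement with timestop is decidable while realisable refinement is still equivalent to true arithmetic.

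**Keywords:** timed automata, specification theory, hiding, mirror, quotient, substitutive refinement, arithmetical hierarchy

## 1 Introduction

A specification theory builds descriptions of systems from descriptions of their parts, and uses refinement to say when one part may replace another. Tool support depends on being able to check refinement for everything that the operators can build.

Chilton, Kwiatkowska and Wang developed two such theories for timed I/O automata. In the first [5], a component may stop time. The second [6] admits only *realisable* components, which let time pass. Its refinement and its mirror operator rely on *normalisation*, which propagates errors backwards to every state from which the environment cannot avoid them. The authors state that this theory is fully automatable for strongly non-zeno automata, since these can be determinised. They also remark that hiding fits into the theory, but they do not define it formally or discuss its decidability.

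This paper shows that automatability cannot be extended to hiding, and measures the failure exactly. Hiding preserves strong non-zenoness, so we stay within the assumptions of [6]. The relevant parameter is the *depth* of a term, the nesting depth of its mirrors. Our results for refinement are as follows. *Tick terms* are built from one-clock automata, and hide only actions of individual automata that reset the clock when it equals 1.

| | With timestop | Realisable, depth $\le d$ | Realisable, any depth |
|---|---|---|---|
| All terms | $\Pi^0_1$-complete | $\Pi^0_{d+2}$-complete | true arithmetic |
| Tick terms | decidable | $\Pi^0_{d+1}$-hard for $d\ge1$ | true arithmetic |

Thus, even without mirrors, neither realisable refinement nor its failure has a sound and complete effective proof system. For tick terms, the passage from [5] to [6] turns a decidable relation into one that is not arithmetical.

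The lower bounds have two ingredients. First, a hidden tick lets a clock remember the fractional part of a timestamp for ever. A counter can then be stored as a set of fractional parts, even though visible actions are at least two time units apart. Second, normalisation searches an unbounded future, and mirror turns the outcome of that search into a restriction on outputs. Another normalisation can search over those outputs. Each round adds one quantifier.

**Outline.** Section 2 recalls the two theories and defines hiding. Section 3 proves the upper bounds. Section 4 implements counters, and Section 5 implements quantifiers and derives the hierarchy. Section 6 treats timestop. Section 7 discusses related work and Section 8 concludes.

## 2 Timed Specifications with Hiding

We use the trace semantics of [6, Appendix B], and take its characterisation of refinement as our definition.

### 2.1 Automata and Contracts

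**Traces.** A *trace* is a finite sequence of actions with non-decreasing real timestamps, together with a duration no smaller than the last timestamp. We write $\epsilon$ for the empty trace, $w\cdot a$ for $w$ followed immediately by the action $a$, and $w\cdot\delta$ for $w$ followed by a delay $\delta\geq0$. Prefixes and extensions are defined by concatenation. In particular, a prefix may end part-way through a delay.

**Timed I/O automata.** A *TIOA* [6, Section 2] is a timed automaton with integer constants whose actions are divided into inputs and outputs. Each location has a downward-closed invariant and co-invariant, which we take to be true unless specified. The semantics adds two absorbing states, $\bot$ (error) and $\top$ (timestop). All other states are *plain*.

- A disabled input leads to $\bot$, as does a delay that breaks the co-invariant while the invariant still holds.
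- A disabled output leads to $\top$, as does a delay that breaks the invariant no later than the co-invariant.

A *specification* is a TIOA that cannot be forced to stop time (it is free of $\top$ and semi-$\top$ in the sense of [6]). It is *strongly non-zeno with bound $\kappa$* if no plain execution of duration at most 1 has more than $\kappa$ actions. Both properties can be checked by a region construction.

**Contracts.** A *contract* $P$ consists of input and output alphabets and a map from traces to $\{\bot<\circ<\top\}$, such that $P^{-1}(\bot)$ and $P^{-1}(\top)$ are closed under extension. Traces of value $\circ$ are *plain*. A TIOA denotes the contract that maps $w$ to the least value of a state reachable on $w$, where plain states have value $\circ$.

**Normalisation.** The set $\mathrm{Win}(P)$ of *$\bot$-winning* traces is the least extension-closed set $Y\supseteq P^{-1}(\bot)$ closed under two rules.

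- **(auto)** If $w\cdot o\in Y$ for some output $o$, then $w\in Y$.
- **(semi)** If $\delta>0$, $w\cdot\delta\in Y$, and $w\cdot\delta'\cdot i\in Y$ for all $0\le\delta'<\delta$ and all inputs $i$, then $w\in Y$.

The normalisation $P^N$ is $\bot$ on $\mathrm{Win}(P)$ and agrees with $P$ elsewhere. It is again a contract. Indeed, if $P(w)=\top$ and $w\notin\mathrm{Win}(P)$, then deleting the extensions of $w$ from $\mathrm{Win}(P)$ preserves all the closure conditions, so none of them belongs to it.

The following lemma is our means of showing that a trace is not $\bot$-winning.

**Lemma 1.** *Let $Z$ be a prefix-closed set of plain traces of $P$ such that, for every $w\in Z$:*

1. *for each output $o$, either $w\cdot o\in Z$ or $P(w\cdot o)=\top$;*
2. *for each $\delta>0$, either $w\cdot\delta\in Z$, or $w\cdot\delta'\cdot i\in Z$ for some input $i$ and some $0\le\delta'<\delta$.*

*Then $P^N$ is plain on $Z$. Moreover, $P^N(w\cdot a)=\top$ whenever $w\in Z$, $a$ is an action and $P(w\cdot a)=\top$.*

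*Proof.* Let $Z'$ consist of $Z$ and all extensions of the traces $w\cdot a$ in the last sentence. Then $Z'$ is prefix-closed and contains no trace of value $\bot$. Every instance of (auto) or (semi) with conclusion in $Z'$ has a premise in $Z'$. Hence the complement of $Z'$ satisfies the closure conditions and contains $\mathrm{Win}(P)$. ∎

### 2.2 Operators and Refinement

**Operators.** The operators act on contracts as follows.

- *Parallel composition* $P\parallel Q$ requires disjoint output sets, and its outputs are their union. Each operand is evaluated on the projection of a trace to its alphabet. A trace has value $\bot$ if, on some prefix, one operand is $\bot$ and neither is $\top$. It is plain if both operands are plain, and has value $\top$ otherwise. This is the trace form of the product in [6]: the first of $\bot$ and $\top$ to occur is kept, and $\top$ wins a tie.
- *Disjunction* $P\vee Q$, for equal alphabets, is the pointwise minimum.
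- The *switch* $P^X$ exchanges inputs with outputs and $\bot$ with $\top$. The *mirror* is $P^\neg=(P^N)^X$.
- *Quotient* and *conjunction* are $P\,\%\,Q=(P^\neg\parallel Q)^\neg$ and $P\wedge Q=(P^\neg\vee Q^\neg)^\neg$, under the alphabet conditions of [6]. The first identity is given in [6]. The second restates their definition, since their realisation operation is the dual of normalisation.

**Hiding.** For an output $h$, we define
$$(P\setminus h)(v)=\min\{P(w)\mid \text{erasing } h \text{ from } w \text{ gives } v\}.$$
On an automaton, this is the usual operation of making the $h$-transitions silent.

**Refinement.** For equal alphabets, $Q$ *realisably refines* $P$, written $P\sqsubseteq_r Q$, if $P^N\le Q^N$ pointwise. We write $\simeq_r$ for the induced equivalence. A contract is *consistent* if $P^N(\epsilon)\neq\bot$.

The timestop theory omits normalisation. Its mirror is $P^X$, and its refinement $P\sqsubseteq Q$ is the pointwise order $P\le Q$.

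**Definition 1.** A *term* is a finite, well-formed expression over these operators and hiding. Its leaves are strongly non-zeno specifications, each supplied with its bound. Its *depth* is the largest number of nested mirrors after quotients and conjunctions have been expanded.

A *tick term* is a term in which every leaf has one clock $x$ and hiding occurs only in subterms $L\setminus\tau$, where $L$ is a leaf whose $\tau$-transitions all have guard $x=1$ and reset $x$.

Unless timestop is mentioned, terms are read in the realisable theory.

## 3 Backpropagation and the Turing Jump

We first show that each normalisation costs at most one Turing jump.

**Orbits.** A *retiming* is an increasing bijection $f$ of $[0,\infty)$ with $f(t+1)=f(t)+1$. It acts on a trace by moving the timestamps and the duration. Retimings preserve comparisons between differences of times and integers, so they map runs of a TIOA to runs. They also respect prefixes, projections and the rules defining $\mathrm{Win}$. The contract of every term is therefore constant on orbits of traces.

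An orbit is determined by the action sequence, the integer parts of the times involved, and the order of their fractional parts relative to each other and to 0. Hence orbits have finite codes and rational representatives. Given bounds on the duration and the number of actions, there are finitely many orbits, and they can be listed. Computability of a contract refers to these codes.

**Lemma 2.** *Uniformly in a term $T$ of depth $d$, the contract of $T$ is computable from $\emptyset^{(d)}$, and $\mathrm{Win}(T)$ is $\Sigma^0_{d+1}$. In the timestop theory, the contract of $T$ is uniformly computable.*

*Proof.* For every term we can compute a number $\kappa$ such that its plain traces have at most $\kappa$ actions in any closed unit interval. For $\parallel$ and $\vee$, add the bounds of the operands. Mirror and hiding keep the bound, since a plain trace of $P^\neg$ is plain in $P$, and a plain trace of $P\setminus h$ has a plain preimage.

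The contract of a leaf is computable by the region construction. Disjunction and switch are computable from their operands. So is parallel composition, since the prefixes of a trace fall into finitely many orbits.

For hiding, let $v$ have duration $\ell$. We claim that the minimum defining $(P\setminus h)(v)$ is attained by a preimage with at most $\kappa(\lfloor\ell\rfloor+1)+1$ occurrences of $h$. This is clear if the minimum is $\circ$ or $\top$. If a preimage $w$ has value $\bot$, delete each occurrence of $h$ such that the part of $w$ before it already has value $\bot$. The result is still a preimage of value $\bot$, and all its occurrences of $h$ except the last lie in a plain prefix. This proves the claim, so only finitely many orbits need to be inspected.

Finally, consider normalisation. The premises of an instance of (semi) have bounded duration and at most one more action than its conclusion. They therefore fall into finitely many orbits. Every instance is a retiming of one with rational $w$ and $\delta$, from which these orbits can be computed. The rule (auto) and closure under extension each have one premise.

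We thus obtain a recursively enumerable system of rules on orbits, each with finitely many premises. Since $\mathrm{Win}(P)$ is a union of orbits, it consists of those that have a finite derivation from $P^{-1}(\bot)$. It is therefore recursively enumerable in $P$, and $P^N$ is computable from the jump of $P$. The lemma follows by induction on terms. ∎

**Proposition 1.** *For terms of depth at most $d$, consistency is in $\Pi^0_{d+1}$ and realisable refinement is in $\Pi^0_{d+2}$, uniformly in $d$. Timestop refinement of arbitrary terms is in $\Pi^0_1$.*

*Proof.* Consistency says that $\epsilon\notin\mathrm{Win}(T)$. Refinement quantifies universally over orbits and compares two contracts. These are computable from $\emptyset^{(d+1)}$ in the realisable theory, and computable in the timestop theory. ∎

## 4 Counters as Sets of Phases

Fix $k\ge0$ and a deterministic counter machine $M$ with counters $1,\dots,m$, where $m\geq k$. An instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. We use the alphabet
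$$A=\{a_j,e_j\mid 1\le j\le k\}\cup\{\mathit{inc}_c,\mathit{dec}_c,\mathit{zero}_c\mid 1\le c\le m\}\cup\{\mathit{chk}\}.$$
The actions $a_j$ load the $j$-th argument of $M$, and $e_j$ ends that argument. The action $\mathit{chk}$ challenges a decrement.

### 4.1 Stores and Checkers

A trace is *paced* if each action occurs at least 2 time units after the previous action, and the first occurs no earlier than time 2. The *phase* of an action is the fractional part of its timestamp.

Each counter $c$ has a *store*, an initially empty set of phases. The actions $a_c$ and $\mathit{inc}_c$ add their phase to it, and $\mathit{dec}_c$ removes its phase. The value of the counter is the size of the store. An occurrence of an action is *wrong* if it is

- an $\mathit{inc}_c$ whose phase is already in store $c$,
- a $\mathit{dec}_c$ whose phase is not in store $c$, or
- a $\mathit{zero}_c$ when store $c$ is non-empty.

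A trace is *sound* if it is paced and contains no wrong action.

**Example.** After $a_1$ at times 2.3, 4.7 and 7.3, store 1 is $\{0.3,0.7\}$. A subsequent $\mathit{dec}_1$ at time 12.7 leaves $\{0.3\}$, whereas one at time 12.5 would be wrong.

**Definition 2.** A *checker* is a contract $S$ over $A$ that has only inputs, never takes the value $\top$, and satisfies the following.

- **(S1)** $S$ is plain on every sound trace in which $\mathit{chk}$ is absent, or occurs only as the last action with a decrement as the preceding action.
- **(S2)** Suppose that $v$ is sound and $\mathit{chk}$-free, $v\cdot b$ is paced, and the final action $b$ is wrong. Then either $S(v\cdot b)=\bot$, or $b$ is a decrement and $S(v\cdot b\cdot2\cdot\mathit{chk})=\bot$.

We construct two checkers. Throughout, *on* abbreviates the guard $x=0\vee x=1$.

### 4.2 A Checker with One Hiding

The automaton $W$ guesses a phase and records which stores contain it. Its inputs are $A$ and its only output is $\tau$. Every location has invariant $x\le1$.

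The non-initial locations are pairs $(\beta,\mathit{ready})$ and $(\beta,\mathit{busy})$ with $\beta\in\{0,1\}^m$. The initial location has a single transition. It is an unguarded $\tau$ that resets $x$ and enters $(\vec0,\mathit{ready})$. From $(\beta,\cdot)$, a $\tau$ with guard $x=1$ resets $x$ and enters $(\beta,\mathit{ready})$.

Inputs are enabled only in ready locations. They lead to busy locations and do not reset $x$. They act on $\beta$ as follows.

- $\mathit{zero}_c$ requires $\beta_c=0$.
- When *on* holds, $a_c$ sets $\beta_c$ to 1.
- When *on* holds, $\mathit{inc}_c$ requires $\beta_c=0$ and sets it to 1.
- When *on* holds, $\mathit{dec}_c$ requires $\beta_c=1$ and sets it to 0.
- In all other cases the input is enabled and leaves $\beta$ unchanged.

The automaton is deterministic. It is a specification because $\tau$ is enabled whenever $x=1$. Successive $\tau$'s are one time unit apart and there is a $\tau$ between any two inputs, so it is strongly non-zeno.

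**Lemma 3.** *$G=W\setminus\tau$ is a checker. Moreover, it is $\bot$ on every paced trace containing a wrong action.*

*Proof.* Consider a run whose first $\tau$ is at time $\theta\in[0,1]$. From then on, *on* holds exactly at the times congruent to $\theta$ modulo 1. On a paced trace, each input finds the run in a ready location. By induction, as long as the run is plain, $\beta_c=1$ exactly when the phase of $\theta$ is in store $c$.

Hence no run reaches $\bot$ on a sound trace. At the first wrong action, some run does. For an increment or decrement, take $\theta$ to be its phase. For $\mathit{zero}_c$, take any $\theta$ in store $c$. Finally, a run that fires its $\tau$'s on time never reaches $\top$, whatever the inputs. ∎

### 4.3 A Checker That Hides Only Ticks

In a tick term, the first $\tau$ cannot occur at an arbitrary time. An automaton can still follow a phase that has been inserted into a store, and so can witness that a phase is present. To detect that a phase is absent, we use a mirror.

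**The skeleton.** The locations are $\mathit{idle}_0,\dots,\mathit{idle}_m$, $\mathit{found}$, and $(c,\mathit{ready})$, $(c,\mathit{busy})$ for $1\le c\le m$. The initial location is $\mathit{idle}_0$. The locations $(c,\cdot)$ have invariant $x\le1$.

- In the idle locations and in $\mathit{found}$, every action of $A$ is enabled when $x\ge2$ and resets $x$. It leads to $\mathit{idle}_c$ if it is $a_c$ or $\mathit{inc}_c$, and to $\mathit{idle}_0$ otherwise.
- For $c\ge1$, the locations $\mathit{idle}_c$ and $(c,\cdot)$ have an output $\tau$ with guard $x=1$ that resets $x$ and leads to $(c,\mathit{ready})$.
- In $(c,\mathit{ready})$, a $\mathit{dec}_c$ taken when *on* holds resets $x$ and leads to $\mathit{found}$. In every other case, an action of $A$ leads to $(c,\mathit{busy})$ without a reset.

We derive two automata from the skeleton.

- In $W_1$, the actions of $A$ are inputs. In $(c,\mathit{ready})$ we disable $\mathit{zero}_c$, and we disable $\mathit{inc}_c$ when *on* holds.
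- In $W_2$, the actions of $A$ are outputs. We disable $\mathit{chk}$ everywhere except in $\mathit{found}$.

Both are deterministic specifications. They are strongly non-zeno, since $\tau$'s are at least one time unit apart and any two other actions are separated by a $\tau$ or by two time units.

**Lemma 4.** *$G'=(W_1\setminus\tau)\parallel(W_2\setminus\tau)^\neg$ is a checker. It is a tick term of depth 1.*

*Proof.* Let $v$ be sound and $\mathit{chk}$-free, and let $v\cdot b$ be paced. Consider the plain runs of either automaton on $v$.

A run enters $(c,\mathit{ready})$ from $\mathit{idle}_c$ one time unit after an action that put some phase $\theta$ into store $c$. It then satisfies *on* exactly at times of phase $\theta$, and leaves the locations $(c,\cdot)$ when $\theta$ is removed. Conversely, a run can follow any insertion by remaining idle until that insertion. By pacing, no run is busy just before $b$. At that moment, therefore:

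- some run is in $(c,\mathit{ready})$ if and only if store $c$ is non-empty;
- some run is in $(c,\mathit{ready})$ with *on* true if and only if the phase of $b$ is in store $c$.

By induction on the number of actions, $W_1\setminus\tau$ is plain on the traces in (S1). It is $\bot$ on $v\cdot b$ if $b$ is a wrong increment or a wrong zero test. The run that always remains idle shows that it is never $\top$.

The contract $W_2\setminus\tau$ has no inputs and no co-invariants to violate, so it is never $\bot$. Normalisation leaves it unchanged, and its mirror is never $\top$. The idle run shows that it is plain on all paced $\mathit{chk}$-free traces.

If $b$ is a decrement, then some run of $W_2$ enters $\mathit{found}$ on $b$ exactly when $b$ is not wrong. For $\delta\ge2$, the trace $v\cdot b\cdot\delta\cdot\mathit{chk}$ is therefore plain in the mirror if $b$ is not wrong, and stays plain under further delay. It is $\bot$ in the mirror if $b$ is wrong. Together these facts give (S1) and (S2). ∎

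## 5 Quantifiers from Mirrors

Let $\varphi_k(n_1,\dots,n_k)$ say that $M$ does not halt when started with $n_1,\dots,n_k$ in its first $k$ counters and 0 in the others. For $j=k,\dots,1$, put
$$\varphi_{j-1}(n_1,\dots,n_{j-1})\iff\neg\exists n_j\,\varphi_j(n_1,\dots,n_j).$$
Every recursively enumerable relation is, effectively, the halting set of a counter machine [13]. By choosing $M$, we can therefore make $\varphi_0$ equivalent to any given $\Pi^0_{k+1}$ sentence. For $k\ge1$, we can also make $\varphi_1$ any given $\Pi^0_k$ set.

**Loading arguments.** For $1\le j\le k$, define two sets of paced traces.

- $D_j$ contains those whose action sequence is a prefix of a word in $a_1^*e_1\cdots a_{j-1}^*e_{j-1}a_j^*$.
- $C_j$ contains those whose action sequence is in $a_1^*e_1\cdots a_j^*e_j$ and which have no delay after $e_j$.

Put $D_0=\emptyset$ and $C_0=\{\epsilon\}$. Each $D_j$ is closed under prefixes and delays. For $u\in C_j$, let $\vec n(u)$ list the sizes of the first $j$ stores. Every $u\in C_{j-1}$ extends to a trace in $C_j$ with any prescribed size of store $j$. Write $A_{<j}=\{a_i,e_i\mid 1\le i<j\}$.

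**Definition 3.** A contract $U$ over $A$ *tests* $\varphi_j$ if the following hold.

- **(T1)** The actions in $A_{<j}$ are outputs. If $j\ge1$, then $a_j$ and $e_j$ are inputs.
- **(T2)** $U^N$ is plain on $D_j$.
- **(T3)** For $u\in C_j$, the value $U^N(u)$ is $\circ$ if $\varphi_j(\vec n(u))$ holds, and $\bot$ otherwise.
- **(T4)** If $v\in D_j$ and $b$ is an action with $v\cdot b\notin D_j\cup C_j$, then $U^N(v\cdot b)$ is $\bot$ for an input $b$ and $\top$ for an output $b$.

### 5.1 The Innermost Quantifier

The automaton $K$ loads the arguments and then obliges the environment to run $M$. Its outputs are $A_{<k}\cup\{\mathit{chk}\}$, and the other actions of $A$ are inputs. It has one clock, which every transition resets, and no invariants.

- The *loading locations* are $l_1,\dots,l_k$. In $l_j$, the action $a_j$ loops and $e_j$ leads to $l_{j+1}$, both with guard $x\ge2$. Here $l_{k+1}$ denotes the initial machine location, and $K$ starts in $l_1$.
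- A *machine location* records a control state of $M$ and whether the last action was a decrement. It has co-invariant $x\le4$. The actions of the current instruction are enabled when $x\ge3$ and update the control state. These are $\mathit{inc}_c$ for an increment, both $\mathit{zero}_c$ and $\mathit{dec}_c$ for a test, and none for halt.
- If the last action was a decrement, $\mathit{chk}$ is enabled when $x=2$. It leads to a location with no transitions and no co-invariant.

This is a deterministic, strongly non-zeno specification.

**Lemma 5.** *For every checker $S$, the contract $U_k=K\parallel S$ tests $\varphi_k$.*

*Proof.* Condition (T1) is immediate. Since $S$ is never $\top$, we have $U_k(w)=\bot$ whenever $K(w)=\bot$, and also whenever $S(w)=\bot$ and $K(w)$ is plain.

*Non-halting arguments.* For each $u\in C_k$ satisfying $\varphi_k(\vec n(u))$, fix an infinite sound continuation that follows the run of $M$, with each action between 3 and 4 time units after the preceding one. Such a continuation exists because every phase is available in this window. Choose a fresh phase for each increment and a stored phase for each decrement.

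Let $Z$ consist of:

- the set $D_k$;
- all finite prefixes of the chosen infinite traces;
- all traces $v\cdot\mathit{chk}\cdot\delta$, where $\delta\geq 0$ and $v$ is one of these prefixes ending exactly 2 time units after a decrement.

The set $Z$ is prefix-closed, and is plain in $U_k$ by (S1). An output from a trace in $Z$ either stays in $Z$ or is disabled in $K$. A delay either stays in $Z$ or passes the time of the next chosen machine action, which is an input. So Lemma 1 applies. It gives (T2), the positive half of (T3), and the output case of (T4). The input case of (T4) holds because $K$ rejects the input.

*Halting arguments.* Suppose that $M$ halts from $\vec n(u)$, where $u\in C_k$. Consider a sound, $\mathit{chk}$-free extension $v$ of $u$ that is plain in $K$ and is either $u$ or ends with a machine action. The location of $K$ and the sizes of the stores describe a configuration on the run of $M$. We prove that $v\in\mathrm{Win}(U_k)$ by induction on the number of remaining steps.

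The trace $v\cdot5$ is $\bot$ by the co-invariant. By (semi), it suffices to show that $v'=v\cdot\delta\cdot i$ is $\bot$-winning for every $\delta<5$ and every input $i$. This is clear if $K(v')=\bot$, which is always the case in a halting configuration. Otherwise $i$ is an action of the current instruction, and there are two cases.

If $i$ is not wrong, it is the next step of $M$, and the induction hypothesis applies.

If $i$ is wrong, we use (S2). Either $U_k(v')=\bot$, or $i$ is a decrement and $U_k(v'\cdot2\cdot\mathit{chk})=\bot$. In the latter case, (auto) makes $v'\cdot2$ a $\bot$-winning trace. Since $K$ rejects every input less than 3 time units after $v'$, (semi) makes $v'$ $\bot$-winning too.

Taking $v=u$ gives the negative half of (T3). ∎

### 5.2 One More Quantifier

The mirror of a contract that tests $\varphi_j$ can output the $j$-th argument, but can finish doing so only if $\varphi_j$ holds. We compose it with an automaton that reports an error when the argument is finished.

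For $1\le j\le k$, let $E_{j-1}$ consist of the loading locations $l_1,\dots,l_j$ and their transitions, except the transition on $e_j$. Its outputs are $A_{<j-1}$, and all other actions of $A$ are inputs. Its plain traces are exactly $D_j$.

**Lemma 6.** *If $U_j$ tests $\varphi_j$, then $U_{j-1}=E_{j-1}\parallel U_j^\neg$ tests $\varphi_{j-1}$.*

*Proof.* By (T1), the actions in $A_{<j}$ are inputs of $U_j^\neg$. Hence the composition is defined and satisfies (T1) for $j-1$. The actions $a_j$ and $e_j$ are among its outputs.

By (T2), the plain traces of $U_{j-1}$ are exactly $D_j$. Since $D_j$ is closed under delays, every other trace extends some $v\cdot b\notin D_j$, where $v\in D_j$ and $b$ is an action. The value of such a trace is as follows.

- **(a)** If $v\cdot b\in C_j$, then $E_{j-1}$ is $\bot$. By (T3), $U_{j-1}(v\cdot b)$ is $\bot$ if $\varphi_j(\vec n(v\cdot b))$ holds, and $\top$ otherwise.
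- **(b)** If $v\cdot b\notin C_j$, then by (T4) each operand is $\bot$ or $\top$ according as $b$ is one of its inputs or outputs. So $U_{j-1}(v\cdot b)$ is $\bot$ if $b$ is an input of the composition, and $\top$ if it is an output.

Call $u\in C_{j-1}$ *bad* if $\varphi_{j-1}(\vec n(u))$ fails.

A bad $u$ has an extension $w\in C_j$ with $\varphi_j(\vec n(w))$, and $w$ has value $\bot$ by (a). The part of $w$ after $u$ consists of delays and outputs. At every point before its final action, all inputs lead to $\bot$ by (b). Applying (auto) and (semi) alternately, from the end of $w$, shows that $u\in\mathrm{Win}(U_{j-1})$.

Now let $Z$ be the set of traces in $D_j$ with no bad prefix. It is closed under prefixes and delays. Let $v\in Z$ and let $o$ be an output.

- If $v\cdot o\in D_j$, then $v\cdot o\in Z$, since a bad trace is empty or ends with the input $e_{j-1}$.
- If $v\cdot o\in C_j$, then its prefix in $C_{j-1}$ is not bad, so its value is $\top$ by (a).
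- Otherwise its value is $\top$ by (b).

Thus Lemma 1 applies. The set $Z$ contains $D_{j-1}$ and every trace in $C_{j-1}$ that is not bad. This establishes (T2) and (T3) for $j-1$.

Finally, if $v\in D_{j-1}$ and $v\cdot b\notin D_{j-1}\cup C_{j-1}$, then $v\cdot b\notin D_j\cup C_j$. So (b) and Lemma 1 give (T4). ∎

**Remark.** By Lemma 1, both $E_{j-1}$ and its switch are already normalised. Hence $U_{j-1}^\neg=E_{j-1}^\neg\,\%\,U_j^\neg$, so each level amounts to one controller synthesis problem in the sense of [6]. All mirrors in the construction are applied to consistent operands, so the unrealisable specification never arises.

### 5.3 The Hierarchy

Lemmas 5 and 6 construct terms $U_k,\dots,U_0$ from $M$. With the checker $G$, the term $U_j$ has depth $k-j$ and contains one hiding. With $G'$, it is a tick term of depth $k-j+1$. In both cases all leaves are deterministic, have one clock, and use constants at most 4.

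For $k\ge1$, let $F$ be the one-location automaton with the inputs and outputs of $U_1$ whose only transition is an $a_1$-loop that has guard $x\ge2$ and resets $x$.

**Lemma 7.** *$U_0$ is consistent if and only if $\varphi_0$ holds. For $k\ge1$, we have $U_1\sqsubseteq_r F$ if and only if $\varphi_0$ holds.*

*Proof.* The first claim is (T3) for $j=0$.

The plain traces of $F$ are $D_1$. Inputs that leave $D_1$ give $\bot$, and outputs give $\top$. By Lemma 1, $F^N=F$. If $\varphi_0$ holds, then $U_1^N$ is $\bot$ on all of $C_1$, so (T2) and (T4) give $U_1^N=F$. Otherwise some $u\in C_1$ has $U_1^N(u)=\circ>\bot=F(u)$. ∎

**Theorem 1.** *For every $d\ge0$, on terms of depth at most $d$, consistency is $\Pi^0_{d+1}$-complete and realisable refinement is $\Pi^0_{d+2}$-complete. Hardness holds for terms with a single hiding whose leaves are deterministic one-clock automata with constants at most 4. For refinement, the right-hand side can be a one-location automaton.*

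*Proof.* Proposition 1 gives membership. For hardness, use Lemma 7 with the checker $G$, taking $k=d$ for consistency and $k=d+1$ for refinement. ∎

**Theorem 2.** *For every $d\ge0$, some term of depth $d+1$ is not realisably equivalent to any term of depth at most $d$.*

*Proof.* Use $G$ with $k=d+2$, and choose $M$ so that $\varphi_1$ is $\Pi^0_{d+2}$-complete. The term $U_1$ has depth $d+1$. From $n$ we can compute a rational trace $u\in C_1$ with $\vec n(u)=n$, so (T3) makes $\mathrm{Win}(U_1)$ a $\Sigma^0_{d+2}$-hard set. Equivalent terms have the same $\bot$-winning traces, and by Lemma 2 this set is $\Sigma^0_{d+1}$ for a term of depth at most $d$. ∎

**Theorem 3.** *For every $d\ge1$, on tick terms of depth at most $d$, consistency is $\Pi^0_d$-hard and realisable refinement is $\Pi^0_{d+1}$-hard. With no bound on depth, both problems are many-one equivalent to the first-order theory of $(\mathbb N,+,\times)$, for tick terms and for all terms.*

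*Proof.* Use Lemma 7 with $G'$, taking $k=d-1$ for consistency and $k=d$ for refinement. The construction is uniform in $k$, and every arithmetical sentence can be effectively put in the form $\varphi_0$. The converse reductions follow from the uniformity in Proposition 1. ∎

## 6 The Same Terms with Timestop

Without normalisation, the value of a trace depends only on what happens within its duration. We now show that the hierarchy then collapses.

We use the following result of Lasota and Walukiewicz [12], which extends work of Ouaknine and Worrell [14]. *Emptiness is decidable for Boolean combinations of languages of finite timed words accepted by nondeterministic one-clock timed automata without silent transitions.* Timestamps may repeat in these words.

**Theorem 4.** *Timestop refinement is $\Pi^0_1$-complete on terms of depth at most $d$, for every $d\geq 0$, and on all terms. It is decidable on tick terms.*

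*Proof.* Membership in $\Pi^0_1$ is Proposition 1.

*Hardness.* Take $k=1$, and obtain $K^-$ from $K$ by deleting the transitions into halting locations. These are all input transitions. If $M$ halts on some argument, a sound trace of that run is plain in $K\parallel G$ and $\bot$ in $K^-\parallel G$.

If $M$ halts on no argument, every trace on which $K$ takes a deleted transition contains a wrong action. By Lemma 3, both compositions are $\bot$ on that trace, so the two contracts coincide. Thus $K\parallel G\sqsubseteq K^-\parallel G$ exactly when $M$ halts on no argument. This is a $\Pi^0_1$-hard property, and both terms have depth 0.

*Decidability.* Let $P$ and $Q$ be tick terms over a common alphabet $B$. Let $L_1,\dots,L_r$ be their leaves, with hiding applied where present. Write $\sigma(v)=(L_1(v),\dots,L_r(v))$, evaluating each leaf on the appropriate projection.

As $v$ runs through the prefixes of a trace $w$, each coordinate changes at most once. So $\sigma$ passes through a list of at most $r+1$ vectors. By induction on terms, $P(w)$ and $Q(w)$ can be computed from this list.

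We make the possible tick times visible, using two new letters $\sharp$ and $\flat$, called *markers*. An *expansion* is a timed word $H_0\,\flat\,H_1\,\flat\cdots\flat\,H_n$ such that:

1. each block $H_i$ is in $\sharp(B\sharp)^*$ and all its letters have the same timestamp $s_i$, with $s_0=0$;
2. each $\flat$ lies strictly between its neighbouring blocks in time;
3. if $s_i+1\le s_n$, then $s_i+1$ is the time of a block.

Erasing the markers gives a trace $w$ of duration $s_n$. Every trace arises in this way: close the set consisting of 0, its timestamps and its duration under adding 1, up to the duration.

Each marker position $p$ determines a prefix $w_p$ of $w$. Every prefix whose duration is a block time is some $w_p$. A prefix with duration in $(s_i,s_{i+1})$ is in the same orbit as $w_p$ for the $\flat$ in that interval. This is because, by condition 3, the interval contains no time at an integer distance from 0 or from an earlier action. The list of vectors for $w$ can therefore be read at the markers.

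In a run of a leaf on $w$, every reset occurs at a block time. This follows by induction, since a tick occurs one time unit after the previous reset, or at time 1 if there was none. There is at most one tick at any instant. Between consecutive blocks, the clock stays in one open interval between consecutive integers.

A one-clock automaton without silent transitions can therefore simulate the run on the expansion. It takes ticks on the letters $\sharp$, and tests invariants and co-invariants at each letter. For a designated marker $p$, such automata recognise the conditions $L_i(w_p)=\bot$ and $L_i(w_p)\ne\top$, since each asserts the existence of a run.

Now label every marker with a vector in $\{\bot,\circ,\top\}^r$, requiring each coordinate to read $\circ^*\bot^*$ or $\circ^*\top^*$ along the word. By extension-closure, a coordinate is correct everywhere if it is correct at its last $\circ$ and at its first other label, where these exist. An automaton can locate these positions from the labels. So correctness of the labelling is a Boolean combination of one-clock languages.

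Conditions 1 and 2 are checked by a one-clock automaton that resets at each letter. A violation of condition 3 is detected by one that resets at some $\sharp$ and later sees $x>1$ without having seen a $\sharp$ at $x=1$. A finite automaton checks from the labels whether $P(w)>Q(w)$.

Thus $P\not\sqsubseteq Q$ exactly when an effectively constructed Boolean combination of one-clock languages is non-empty. This is decidable by the result quoted above. ∎

## 7 Comparison with Related Work

The operators, contracts and backpropagation rules are those of [5, 6]. The automation described in [6] rests on determinisation of strongly non-zeno automata, for which see [3]. Hiding defeats this method, because a hidden tick can keep an arbitrarily old timestamp relevant. The theories of de Alfaro, Henzinger and Stoelinga [8] and of David et al. [7] work with deterministic models, which hiding does not preserve.

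Encoding computations by matching fractional parts goes back to Alur and Dill [2]. Lasota and Walukiewicz [12] and Abdulla et al. [1] proved that universality is undecidable for one-clock automata with silent transitions. The silent guess of a reset time in Section 4.2 comes from that work. Those encodings put a whole configuration into a bounded interval, so they need unboundedly many actions per time unit. Ours uses at most one visible action every two time units.

The additional power of silent transitions that reset a clock on a cycle is known; see Diekert, Gastin and Petit [9]. Treating phases as data values follows the correspondence between timed and register automata studied by Figueira, Hofman and Lasota [10]. Letting an opponent challenge one step of a simulation is a standard device in undecidability proofs for games.

The closest results on synthesis are those of Bouyer et al. [4] and Lasota et al. [11]. The former prove undecidability of timed control under partial observation. The latter prove undecidability of several synthesis problems with nondeterministic one-clock winning conditions, and also use silent resets at $x=1$. Both concern a single game. Theorems 1–3 concern nested games, in which the winning region of one determines the permitted moves of the next, and they hold under strong non-zenoness. We know of no earlier exact classification of this kind for a timed specification theory, or of an earlier separation like that between Theorems 3 and 4.

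## 8 Conclusion and Future Work

Over strongly non-zeno automata, one hidden output is enough to make each nested mirror of the realisable theory add one level of the arithmetical hierarchy. No bound on nesting captures all definable specifications. With timestop, the same operators stay at the first level, and refinement is decidable for tick terms.

For tick terms of a fixed depth $d\ge1$, our bounds differ by one level: realisable refinement is $\Pi^0_{d+1}$-hard and lies in $\Pi^0_{d+2}$. We leave its exact level open. The tick construction also hides actions in two automata, one of them under an additional mirror. It would be interesting to know what can be defined with a single hidden tick.
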